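# Optimal Local Containment for Data Heterogeneous Federated Learning: Drift, Noise and State Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in federated fine-tuning typically run AdamW on non-IID data from imperfectly synchronized optimizer states. Peng et al. (2026) bound, with high probability (W.H.P.), the distance between such a client and a centralized reference. We determine the optimal radius in their setting. Our upper bound holds for every step size and improves their dependence on both noise and second-moment mismatch. A lower bound matches it up to a factor depending only on $(\beta_1,\beta_2)$. We then remove the bounded-gradient assumption and obtain a radius that vanishes with the heterogeneity, noise and state mismatch. For small steps and moderate perturbations, this second radius is optimal up to absolute constants.

## 1. Introduction

Federated fine-tuning of foundation models combines low-rank updates with local adaptive optimizers, most often AdamW (Kingma & Ba, 2015; Loshchilov & Hutter, 2019). Heterogeneous data, mini-batch noise and stale optimizer states all pull a client away from centralized training. The *local-containment radius* measures this displacement, and hence how wide a stable region must be to hold every client.

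The main theorem of Peng et al. (2026, Theorem 4.4) considers $M$ clients, $K$ rounds and $T$ local steps of size $\eta$ in dimension $d$. Gradients are bounded by $G$, the noise is $\sigma$-sub-Gaussian, and the initial moments have errors $B_m$ and $B_v$. With probability $1-\delta$, their AdamW radius is of order

$$
\frac{\eta T}{\sqrt\epsilon}\Big(G+\sigma\sqrt{d\log\tfrac{2dMKT}{\delta}}\Big)+\frac{\eta B_m}{(1-\beta_1)\sqrt\epsilon}+\frac{\eta GB_v}{(1-\beta_2)\epsilon^{3/2}}. \tag{1}
$$

This bound uses no cancellation in the noise and stays positive when client and reference coincide. It also comes without a lower bound. We give two sharp replacements.

**(1) Bounded gradients.** Noise contributes a fluctuation of order $\sigma\sqrt T$ and a bias of order $\sigma^3T$. Second-moment mismatch contributes at most order $\sqrt{B_v/\epsilon}$ (Theorem 4.1).

**(2) Bounded drift.** The gradient bound $G$ can be replaced by the heterogeneity level $\zeta$. The noise bias then has order $\sigma^2T$, and second-moment mismatch contributes order $B_v/\epsilon$, however large the gradients are (Theorem 4.2).

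Theorem 4.3 gives the matching lower bounds. The main tool is a deterministic fact: the map from Adam's gradient sequence to its update sequence is $4/\sqrt\epsilon$-Lipschitz in $\ell_2$, for every horizon and all $\beta_1\le\beta_2$.

## 2. Related Works

Cheng & Glasgow (2025) prove W.H.P. convergence of clipped Local Adam with homogeneous data and synchronized states. Iacob et al. (2025) allow the states to be synchronized at different periods. Liu et al. (2026) treat preconditioner drift under heterogeneity in expectation, assuming that the preconditioner is Lipschitz in its state. Feng et al. (2026) bound disagreement between nodes through the maximal length of an Adam step. Errors in stored moments have also been bounded when both runs receive the same gradients (Zhang et al., 2026; arXiv:2612.11735). In our problem the errors feed back into the gradients.

The closest technical antecedent is Dereich & Jentzen (2024, Lemma 3.1). They view the Adam update as a bounded Lipschitz function of the gradient history, and we adopt this viewpoint. For the denominator $\sqrt v+\epsilon'$, their Lipschitz weights sum to order $1/((1-\beta_2)\epsilon')$ at fixed $\beta_1$. Our $\ell_2$ estimate has no such dependence on $\beta_2$. Other stability estimates appear in Nguyen et al. (2022) and Gibson & Reisinger (2026).

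It is known that asymmetric noise biases Adam (Reddi et al., 2018; Dereich et al., 2025), and Cattaneo & Shigida (2026) study mini-batch corrections to its dynamics. Our contribution on this point is the sharp finite-horizon size of the bias under martingale noise.

The proofs borrow four standard devices:

- predictable surrogate denominators (Ward et al., 2019; Défossez et al., 2022);
- a small-gain argument (Zames, 1966);
- Gaussian linearization of squared norms (Hsu et al., 2012);
- blocking of Rademacher sums (Montgomery-Smith, 1990).

## 3. Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for linear maps. Products, quotients, roots and inequalities of vectors are coordinatewise. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

**Problem Setup.** Let $f=\sum_ip_iF_i$ be a convex combination of the client objectives. Fix $0\le\beta_1\le\beta_2<1$ with $\beta_2>0$, and put $a=1-\beta_1$ and $b=1-\beta_2$. Let $\eta,\epsilon>0$, and let the weight decay $\lambda$ satisfy $0\le\eta\lambda\le1$.

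**Definition 3.1 (Client and reference trajectories).** In round $k$, client $i$ starts from $\theta_0=\bar\theta^k$ and a state $(m_0,v_0)$. For $t=1,\dots,T$ it computes $g_t=\nabla F_i(\theta_{t-1})+\xi_t$ and

$$
m_t=\beta_1m_{t-1}+ag_t,\quad v_t=\beta_2v_{t-1}+bg_t^2,\quad u_t=\frac{m_t}{\sqrt{v_t+\epsilon}},\quad \theta_t=(1-\eta\lambda)\theta_{t-1}-\eta u_t. \tag{2}
$$

The reference runs (2) from $\bar\theta^k$ and $(m_0^\star,v_0^\star)$ with $g_t^\star=\nabla f(\theta_{t-1}^\star)$. A number $\mathcal R$ is a *$\delta$-containment radius* if, with probability at least $1-\delta$, $\|\theta_t-\theta_t^\star\|\le\mathcal R$ simultaneously for all $M$ clients, all $K$ rounds and all $t\le T$.

This is the recursion analyzed by Peng et al., with weight decay included. Like their proof, it omits bias correction.

**Assumptions.** We work on a region $Q$ containing the iterates. Section 5 shows how to deduce this property for the clients.

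**Assumption 3.2 (Noise).** For each client and round there is a filtration $(\mathcal F_t)$ such that $\bar\theta^k$ and both initial states are $\mathcal F_0$-measurable, $\xi_t$ is $\mathcal F_t$-measurable, and $\mathbb E[e^{\langle w,\xi_t\rangle}\mid\mathcal F_{t-1}]\le e^{\sigma^2\|w\|^2/2}$ for all $w$.

**Assumption 3.3 (States).** We have $\|m_0-m_0^\star\|\le B_m$, $\|v_0-v_0^\star\|\le B_v$, and $v_0,v_0^\star\ge\underline v$ for a scalar $\underline v\ge0$. The reference state is *admissible*, meaning that $|m_0^\star|\le\Gamma\sqrt{v_0^\star}$ with $\Gamma=\sqrt{a/b}$.

**Assumption 3.4 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz on $Q$, where $L>0$.

**Assumption 3.5 (Bounded gradients).** We have $\|\nabla F_i\|\le G$ on $Q$ for all $i$, and $\|m_0^\star\|\le G$.

**Assumption 3.6 (Bounded drift).** We have $\|\nabla F_i-\nabla f\|\le\zeta$ at the reference iterates, for all $i$.

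Both conditions on $m_0^\star$ hold whenever the reference state is generated from zero by (2) with gradients bounded by $G$; see Lemma A.1(i). Peng et al. appeal to the same origin of the reference state in their proof. Client states need not be admissible, and $\underline v=0$ is always allowed. We write

$$
\ell=\log\frac{MK}{\delta},\quad \kappa=\sqrt{1-\beta_2^T},\quad \tau=\sum_{t=1}^T\beta_1^t,\quad \nu=\epsilon+\beta_2^T\underline v,\quad \Lambda=\frac{\eta LT}{\sqrt\nu}.
$$

Note that $\kappa^2\le\min\{1,bT\}$ and $\tau\le\min\{T,\beta_1/a\}$.

## 4. Optimal W.H.P. Radii for Federated Learning

**Why two radii?** With only a gradient bound, a client may move in a direction unrelated to the reference, so the issue is how far AdamW can travel. With a drift bound, the issue is how much AdamW amplifies a perturbation. The two answers have different exponents. All proofs are in Appendix A.

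### 4.1 Bounded Gradients

**Theorem 4.1 (Radius for every step size).** Under Assumptions 3.2, 3.3 and 3.5, for every $\delta\in(0,1)$ there is a $\delta$-containment radius $\lesssim\mathcal R_1:=\mathcal R_{1,\mathrm{drift}}+\mathcal R_{1,\mathrm{state}}$, where

$$
\mathcal R_{1,\mathrm{drift}}=\eta\min\left\{\Gamma T\sqrt d,\ \ \frac{TG+\sigma\sqrt{T(d+\ell)}}{\sqrt\nu}+\frac{T\sqrt d\,\sigma^3}{\Gamma^2\nu^{3/2}}\right\},
$$

$$
\mathcal R_{1,\mathrm{state}}=\frac{\eta\tau}{\sqrt\nu}\Big(B_m+\min\big\{G,\ \Gamma d^{1/4}\sqrt{B_v}\big\}\Big).
$$

Theorem 4.1 implies (1), because $\nu\ge\epsilon$, $\tau\le\min\{T,1/a\}$, and $\min\{\Gamma,x^3/\Gamma^2\}\le x$ for $x\ge0$. In fact it implies (1) with the $B_v$ term deleted, and it uses neither smoothness nor the condition $\eta LT\le1/2$ of Peng et al.

### 4.2 Bounded Drift

**Theorem 4.2 (Radius without bounded gradients).** Under Assumptions 3.2–3.4 and 3.6, for every $\delta\in(0,1)$ there is a $\delta$-containment radius $\lesssim e^{9\Lambda}\mathcal R_2$, where $\mathcal R_2:=\mathcal R_{2,\mathrm{drift}}+\mathcal R_{2,\mathrm{state}}$ and

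$$
\mathcal R_{2,\mathrm{drift}}=\frac{\eta}{\sqrt\nu}\left(T\zeta+\sigma\sqrt{T(d+\ell)}+T\sqrt d\,\sigma\min\Big\{1,\frac{\kappa\sigma}{\sqrt\nu}\Big\}\right),
$$

$$
\mathcal R_{2,\mathrm{state}}=\eta\left(\frac{\tau B_m}{\sqrt\nu}+\frac{\beta_2\kappa B_v}{(1-\beta_2)\,\nu}\right).
$$

This radius tends to zero with $(\zeta,\sigma,B_m,B_v)$, uniformly in the size of the gradients.

### 4.3 Matching Lower Bounds

Fix all numerical parameters. Let $\mathcal R_1^\star$ be the infimum of the numbers that are $\delta$-containment radii for every instance satisfying Assumptions 3.2–3.5. Define $\mathcal R_2^\star$ in the same way, with Assumption 3.6 in place of 3.5.

**Theorem 4.3 (Optimality).** Let $M\ge2$, $\delta\le1/30$ and $\lambda=\underline v=0$.

1. There is $c(\beta_1,\beta_2)>0$ such that $\mathcal R_1^\star\ge c(\beta_1,\beta_2)\,\mathcal R_1$ for all values of the remaining parameters.
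2. We have $\mathcal R_2^\star\gtrsim\mathcal R_2$ whenever
$$
T\ge1/a,\qquad \kappa\zeta\le\sqrt{d\epsilon},\qquad \kappa^2\sigma^2\Big(1+\frac{\ell}{Td}\Big)\le\epsilon,\qquad B_v\le\sqrt d\,\epsilon. \tag{3}
$$

Thus, under (3) and $\Lambda\le1$, Theorem 4.2 is sharp in $\beta_1$ and $\beta_2$ as well. The last three conditions in (3) keep the perturbations below the scale at which the preconditioner saturates. For large $\Lambda$, an exponential factor is unavoidable.

**Proposition 4.4 (Exponential amplification).** Let $d=1$, $M=2$, $p_1=p_2$ and $F_{1,2}(\theta)=-L\theta^2/2\mp\zeta\theta$. Start at $0$ with zero states, no noise and no weight decay. If $\eta L\le a\sqrt\epsilon$, then

$$
\lim_{\zeta\downarrow0}\frac{|\theta_T-\theta_T^\star|}{\eta T\zeta/\sqrt\epsilon}\ \ge\ \frac{e^{\Lambda/3}-2}{2\Lambda}.
$$

For large $T$, the condition $\eta LT\le1/2$ therefore permits amplification exponential in $1/\sqrt\epsilon$. The appropriate condition for AdamW is $\eta LT\lesssim\sqrt\nu$.

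For completeness, we also record the simpler non-adaptive cases.

**Corollary 4.5 (SGD and momentum).** Replace $u_t$ by $m_t$ in (2), so that $\beta_1=0$ gives SGD. Suppose that Assumptions 3.2, 3.4 and 3.6 hold, $\|m_0-m_0^\star\|\le B_m$, and $\eta LT\le1/2$. Then there is a $\delta$-containment radius

$$
\lesssim\eta\big(T\zeta+\sigma\sqrt{T(d+\ell)}+\tau B_m\big).
$$

This is optimal up to absolute constants when $T\ge1/a$, $M\ge2$, $\delta\le1/30$ and $\lambda=0$. Under bounded gradients one may take $\zeta=2G$.

## 5. Consequences for FedGaLore

**Clients stay in the stable region.** Suppose that, in every round, $Q$ contains the closed balls of the radius in Theorem 4.1 or 4.2 around the reference iterates. Then we need not assume that clients remain in $Q$.

To see this, set $g_t=g_t^\star$ and $\xi_t=0$ after a client's first exit. The proofs use the client objective only through $\|g_t-\xi_t\|\le G$ or $\|g_t-\xi_t-g_t^\star\|\le\zeta+L\|\theta_{t-1}-\theta_{t-1}^\star\|$, so they apply to the modified trajectory. That trajectory agrees with the original up to and including the exit, which is therefore impossible on the success event.

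**Projected updates.** FedGaLore, the method of Peng et al., runs AdamW on projected gradients. Consider a round in which clients and reference share a fixed projector $P\in\mathbb R^{r\times n}$ with orthonormal rows, second moments are nonnegative, and $\lambda=0$. On an $n\times n$ block, the round is (2) applied to $Z\mapsto F_i(\bar W+ZP)$. Both theorems then apply with $d=nr$. Projector refreshes within a round are not covered.

**What synchronization buys.** In Theorem 4.2, the second-moment term is at most the heterogeneity term as soon as $B_v\le\zeta\sqrt{\nu bT}$. Warm starts also help by raising the floor $\nu$, which shrinks every term and relaxes the step-size condition. Synchronization cannot remove the noise biases, since their lower bounds hold with $B_m=B_v=0$.

## 6. Conclusions and Future Work

We determined the W.H.P. containment radius of local AdamW under bounded gradients, and under bounded drift in the regime (3) with $\Lambda\le1$. The optimal dependence on $(\beta_1,\beta_2)$ in Theorem 4.1 remains open, as does the best constant in the exponent of Theorem 4.2. Bias correction and changing projectors are natural extensions.

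## Impact Statement

This work is theoretical and uses no data or experiments.

## A. Proofs

Divide $F_i,\xi,m,G,\zeta,\sigma,L,B_m$ by $\sqrt\nu$, and divide $v,\underline v,\epsilon,B_v$ by $\nu$. The iterates do not change, so **we assume $\nu=1$**. For any gradient sequence and any $v_0\ge\underline v$,

$$
h_t:=v_t+\epsilon\ge1,\qquad s_t:=\sqrt{h_t}\ge1\qquad(0\le t\le T).
$$

Let $U[g;m_0,v_0]=(u_t)_{t=1}^T$ be the update sequence that (2) produces from an arbitrary input $g=(g_t)$. For a sequence $z$ of vectors, put $\|z\|_\Sigma=\max_{n\le T}\|\sum_{t\le n}z_t\|$. Summation by parts gives

$$
\Big\|\sum_{t\le n}w^{n-t}z_t\Big\|\le2\|z\|_\Sigma\qquad(0\le w\le1). \tag{4}
$$

The deviation to be bounded is

$$
\Delta_n:=\theta_n-\theta_n^\star=-\eta\sum_{t\le n}(1-\eta\lambda)^{n-t}(u_t-u_t^\star). \tag{5}
$$

### A.1 Deterministic Sensitivity of AdamW

**Lemma A.1.** Let $d=1$, and let $(m_0,v_0)$ be admissible with $v_0\ge\underline v$. For $g\in\mathbb R^T$, let $u=U[g;m_0,v_0]$ and let $J$ be the Jacobian of $u$ with respect to $g$.

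(i) We have $|m_t|\le\Gamma\sqrt{v_t}$, and hence $|u_t|\le\Gamma$. Moreover, for $1\le r\le T$,

$$
b\sum_{t=r}^T\beta_2^{t-r}\frac{m_t^2}{h_t^2}\le8,\qquad b\sum_{t=r}^T\beta_2^{t-r}\frac{|m_t|}{h_t}\le3\kappa. \tag{6}
$$

(ii) We have $\|J\|\le4$. Consequently $g\mapsto U[g;m_0,v_0]$ is $4$-Lipschitz.

(iii) For $z\in\mathbb R^T$, the remainder $\rho=U[g+z;m_0,v_0]-u-Jz$ satisfies

$$
\sum_t|\rho_t|\le8\min\{\kappa\|z\|^2,\ \sqrt T\|z\|\}.
$$

(iv) For every $m_0'$ and every $v_0'\ge\underline v$,

$$
\sum_t\big|U[g;m_0',v_0']_t-u_t\big|\le\tau|m_0'-m_0|+\frac{3\beta_2\kappa}{b}|v_0'-v_0|.
$$

*Proof.* (i) Let $y_0=m_0^2/\Gamma^2$ and $y_t=\beta_1y_{t-1}+bg_t^2$. Convexity gives $m_t^2\le\beta_1m_{t-1}^2+ag_t^2$. Since $\beta_1\le\beta_2$, induction yields $bm_t^2\le ay_t\le av_t$, which is the first claim.

Next, $h_t\ge\beta_2h_{t-1}+bg_t^2$. For $t\ge p$ this gives $h_t^{-2}\le h_t^{-3/2}\le\beta_2^{-3(t-p)/2}h_p^{-3/2}$. As $\beta_1/\sqrt{\beta_2}\le\sqrt{\beta_1}$,

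$$
a\sum_{t=p}^T(\beta_1\beta_2)^{t-p}h_t^{-2}\le\frac{a\,h_p^{-3/2}}{1-\sqrt{\beta_1}}\le2h_p^{-3/2}.
$$

Expanding $y_t=\beta_1^{t-r}y_r+\sum_{p=r+1}^t\beta_1^{t-p}bg_p^2$ and exchanging sums, we obtain

$$
b\sum_{t=r}^T\beta_2^{t-r}\frac{m_t^2}{h_t^2}\le\frac{2y_r}{h_r^{3/2}}+2\sum_{p=r+1}^T\beta_2^{p-r}\frac{bg_p^2}{h_p^{3/2}}.
$$

The first term is at most $2$. For the second, use $bg_p^2\le bh_p+\beta_2(h_p-h_{p-1})$ and the convexity of $h^{-1/2}$ to get

$$
bg_p^2\,h_p^{-3/2}\le b+2\beta_2\big(h_{p-1}^{-1/2}-h_p^{-1/2}\big).
$$

We have $\sum_{p>r}\beta_2^{p-r}b\le1$. Since the weights decrease, summation by parts gives $\sum_{p>r}\beta_2^{p-r}(h_{p-1}^{-1/2}-h_p^{-1/2})\le h_r^{-1/2}\le1$. The total is at most $2+2(1+2)=8$. The second inequality in (6) follows by Cauchy–Schwarz, because $b\sum_{t=r}^T\beta_2^{t-r}\le\kappa^2$.

(ii) Let a dot denote the derivative in direction $z$, and put $q_t^2=b\sum_{r\le t}\beta_2^{t-r}z_r^2$. Then

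$$
\dot m_t=a\sum_{r\le t}\beta_1^{t-r}z_r,\qquad \dot s_t=\frac b{s_t}\sum_{r\le t}\beta_2^{t-r}g_rz_r,\qquad (Jz)_t=\frac{\dot m_t}{s_t}-\frac{m_t\dot s_t}{h_t}.
$$

Young's convolution inequality gives $\|\dot m\|\le\|z\|$, and Cauchy–Schwarz gives $|\dot s_t|\le q_t$. Exchanging sums and using (6) gives $\sum_tm_t^2q_t^2/h_t^2\le8\|z\|^2$. Hence $\|J\|\le1+\sqrt8<4$.

(iii) Part (ii) gives $\sum_t|\rho_t|\le8\sqrt T\|z\|$. For the other bound, let primes refer to the input $g+z$, and put $e_t=s_t'-s_t$. Since $s_t'^2=s_t^2+2s_t\dot s_t+q_t^2$ and $|\dot s_t|\le q_t$,

$$
|e_t|\le q_t,\qquad 0\le e_t-\dot s_t=\frac{q_t^2-e_t^2}{2s_t}\le\frac{q_t^2}{2s_t}.
$$

The identity $u_t's_t'-u_ts_t=\dot m_t$ rearranges to

$$
s_t\rho_t=-u_t(e_t-\dot s_t)-(u_t'-u_t)e_t.
$$

Using (6), part (ii) and $\|q\|\le\kappa\|z\|$, we conclude that

$$
\sum_t|\rho_t|\le\frac12\sum_t\frac{|m_t|}{h_t}q_t^2+\|u'-u\|\,\|q\|\le\Big(\frac32+4\Big)\kappa\|z\|^2.
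$$

(iv) Now let primes refer to the state $(m_0',v_0')$. Then

$$
u_t'-u_t=\frac{\beta_1^t(m_0'-m_0)}{s_t'}-\frac{m_t\beta_2^t(v_0'-v_0)}{s_ts_t'(s_t+s_t')}.
$$

The last denominator is at least $h_t$. Sum over $t$ and apply (6) with $r=1$. ∎

Since $U$ acts coordinatewise, part (ii) holds in dimension $d$ with the Frobenius norm on sequences. Likewise, part (iv) bounds $\|\cdot\|_\Sigma$ in dimension $d$, with Euclidean norms on its right side.

### A.2 Concentration of the Noise

We may assume $\sigma>0$ in this subsection. For $y\ge0$ and $j\in[d]$, define

$$
X_j(y)=\Big(\sum_{t=1}^T(\xi_{t,j}^2-y^2)_+-6\sigma^2Te^{-y^2/(4\sigma^2)}\Big)_+.
$$

**Lemma A.2.** Let $(\xi_t)$ satisfy Assumption 3.2, and let $l>0$. Let $J$ be an $\mathcal F_0$-measurable linear map on $\mathbb R^{T\times d}$ with $\|J\|\le4$, and let $\mu$ be a fixed probability measure on $[0,\infty)$. Each of the following holds with probability at least $1-e^{-l}$:

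$$
\text{(i)}\ \ \|J\xi\|_\Sigma\lesssim\sigma\sqrt{T(d+l)},\qquad\quad \text{(ii)}\ \ \sum_j\int X_j\,d\mu\le4\sigma^2(d+l).
$$

*Proof.* Condition on $\mathcal F_0$. By the tower property, $\xi$ is a $\sigma$-sub-Gaussian vector in $\mathbb R^{T\times d}$. If $Z\in\mathbb R^n$ is $s$-sub-Gaussian and $\gamma$ is an independent standard Gaussian vector, then

$$
\mathbb Ee^{\|Z\|^2/(4s^2)}=\mathbb Ee^{\langle\gamma,Z\rangle/(\sqrt2s)}\le\mathbb Ee^{\|\gamma\|^2/4}=2^{n/2}. \tag{7}
$$

(i) For $0\le q\le\lceil\log_2T\rceil$, cut $[T]$ into at most $2^q$ consecutive blocks of length $2^{\lceil\log_2T\rceil-q}$, the last possibly shorter. The sum of $(J\xi)_t$ over one block is a $4\sigma\sqrt{2T2^{-q}}$-sub-Gaussian vector in $\mathbb R^d$. By (7), its squared norm exceeds $128\sigma^2T2^{-q}(d+l+2q+2)$ with probability at most $e^{-l-2q-2}$.

Over all blocks and levels, these probabilities sum to less than $e^{-l}$. Each interval $[n]$ is a disjoint union of at most one block per level. Summing the resulting norm bounds over $q$ proves (i).

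(ii) Put $p=e^{-y^2/(4\sigma^2)}$. Then

$$
\sum_jX_j(y)=\max_{S\subseteq[d]}\ \max_{I\subseteq[T]\times S}\big\{\|\xi_I\|^2-y^2|I|-6\sigma^2Tp|S|\big\}.
$$

Bound the exponential of the maximum by a sum, and apply (7) to each $\xi_I$:

$$
\mathbb E\exp\Big(\frac{\sum_jX_j(y)}{4\sigma^2}\Big)\le\sum_Se^{-3Tp|S|/2}(1+\sqrt2p)^{T|S|}\le2^d.
$$

By Jensen's inequality, the same bound holds with $\int X_j\,d\mu$ in place of $X_j(y)$. Markov's inequality finishes the proof. ∎

In the next two proofs we fix a client and a round, and use at most three such events with $l=\ell+\log3$. A union bound over the $MK$ pairs then gives total failure probability at most $\delta$.

### A.3 Proof of Theorem 4.1

By (4) and (5), it suffices to bound $\|u-u^\star\|_\Sigma$.

**Step 1: the saturated bound.** Let $m'$ be the coordinatewise projection of $m_0^\star$ onto $[-\Gamma\sqrt{v_0},\Gamma\sqrt{v_0}]$. Admissibility gives $|m_0^\star-m'|\le\min\{|m_0^\star|,\Gamma\sqrt{|v_0^\star-v_0|}\}$. Since $\|v_0^\star-v_0\|_1\le\sqrt d\,B_v$,

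$$
\|m_0-m'\|\le B_m+\min\{G,\Gamma d^{1/4}\sqrt{B_v}\}.
$$

Both $(m',v_0)$ and the reference state are admissible. Parts (i) and (iv) of Lemma A.1 therefore give

$$
\|u-u^\star\|_\Sigma\le2\Gamma T\sqrt d+\mathcal R_{1,\mathrm{state}}/\eta. \tag{8}
$$

**Step 2: reduction to pure noise.** Since $\|m_t^\star\|\le G$, we have $\|u^\star\|_\Sigma\le TG$. Apply parts (iv) and (ii) of Lemma A.1 at the admissible state $(0,v_0)$:

$$
\|u-u^\star\|_\Sigma\le TG+\tau(G+B_m)+4TG+\|U[\xi;0,v_0]\|_\Sigma. \tag{9}
$$

For the rest of this proof, $m_t,v_t,u_t$ refer to $U[\xi;0,v_0]$.

**Step 3: extracting a martingale.** Define, coordinatewise,

$$
W_t(v)=\sum_{p=0}^{T-t}\frac{\beta_1^p}{\sqrt{\epsilon+\beta_2^pv}},\qquad \bar W_t=W_t(\beta_2v_{t-1}),\qquad \bar W_{T+1}=0.
$$

The vector $\bar W_t$ is $\mathcal F_{t-1}$-measurable, and $0\le a\bar W_t\le1$. Also $W_t(v_t)=1/s_t+\beta_1\bar W_{t+1}$. With $\rho_t=m_t(W_t(v_t)-\bar W_t)$, it follows that

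$$
u_t=a\bar W_t\xi_t+\beta_1m_{t-1}\bar W_t-\beta_1m_t\bar W_{t+1}+\rho_t.
$$

Summing and using $m_0=0$ gives

$$
\sum_{t\le n}u_t=N_n+\sum_{t\le n}\rho_t,\qquad N_n:=\sum_{t\le n}a\bar W_t\xi_t-\beta_1m_n\bar W_{n+1}.
$$

The sequence $(a\bar W_t\xi_t)$ satisfies Assumption 3.2. By (4), $\|m_n\bar W_{n+1}\|\le\|m_n\|/a\le2\|\xi\|_\Sigma$. Two applications of Lemma A.2(i) with $J=I$ give

$$
\max_n\|N_n\|\lesssim\sigma\sqrt{T(d+\ell)}.
$$

**Step 4: the cubic remainder.** Work in coordinate $j$. The $p$-th summands of $W_t(v_t)$ and $\bar W_t$ differ by at most $\beta_1^p\beta_2^pb\xi_t^2/\sqrt{\epsilon+\beta_2^pv_t}$. By Lemma A.1(i), $\beta_2^p|m_t|/\sqrt{\epsilon+\beta_2^pv_t}\le\min\{|m_t|,\Gamma\}$. Hence

$$
|\rho_t|\le\Gamma^{-2}\xi_t^2\min\{|m_t|,\Gamma\}.
$$

Let $\psi(x)=\Gamma^{-1}\int_0^\Gamma(x^2-y^2)_+\,dy$. This function is even and convex, vanishes at $0$, and satisfies $\psi(x)\ge\frac2{3\Gamma}x^2\min\{|x|,\Gamma\}$. Evaluating it at $\max\{|\xi_t|,|m_t|\}$ shows that

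$$
|\rho_t|\le\frac3{2\Gamma}\big(\psi(\xi_t)+\psi(m_t)\big).
$$

Convexity gives $\psi(m_t)\le\beta_1\psi(m_{t-1})+a\psi(\xi_t)$, so $\sum_t\psi(m_t)\le\sum_t\psi(\xi_t)$. Let $\bar X_j$ be the average of $X_j(y)$ over $[0,\Gamma]$. Since $\int_0^\infty e^{-y^2/(4\sigma^2)}dy=\sqrt\pi\,\sigma$,

$$
\sum_t|\rho_{t,j}|\le\frac3\Gamma\sum_t\psi(\xi_{t,j})\le\frac{32T\sigma^3}{\Gamma^2}+\frac{3\bar X_j}\Gamma.
$$

We also have $|\sum_{t\le n}u_{t,j}|\le\Gamma T$, and $\min\{\Gamma T,3\bar X_j/\Gamma\}\le(3T\bar X_j)^{1/2}$. Therefore

$$
\Big|\sum_{t\le n}u_{t,j}\Big|\le|N_{n,j}|+\frac{32T\sigma^3}{\Gamma^2}+\sqrt{3T\bar X_j}.
$$

Take the Euclidean norm over $j$ and apply Lemma A.2(ii):

$$
\|U[\xi;0,v_0]\|_\Sigma\lesssim\sigma\sqrt{T(d+\ell)}+T\sqrt d\,\sigma^3/\Gamma^2.
$$

Insert this in (9) and take the minimum with (8). ∎

### A.4 Proof of Theorem 4.2

Introduce the intermediate sequences

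$$
u^{(1)}=U[g;m_0^\star,v_0^\star],\qquad u^{(2)}=U[g^\star+\xi;m_0^\star,v_0^\star].
$$

**Step 1: state mismatch.** Lemma A.1(iv) gives $\|u-u^{(1)}\|_\Sigma\le\tau B_m+3\beta_2\kappa B_v/b$.

**Step 2: noise.** Write $u^{(2)}-u^\star=J\xi+\rho$, where $J$ is the Jacobian at $g^\star$. The reference trajectory is $\mathcal F_0$-measurable, so Lemma A.2(i) applies to $J\xi$.

The function $\phi(y)=\min\{\kappa y,\sqrt{Ty}\}$ is increasing and concave with $\phi(0)=0$, and hence subadditive. Since $\sum_t\xi_{t,j}^2\le6\sigma^2T+X_j(0)$, Lemma A.1(iii) gives

$$
\sum_t|\rho_{t,j}|\le8\phi(6\sigma^2T)+8\sqrt{TX_j(0)}.
$$

Lemma A.2(ii), with $\mu$ the point mass at $0$, now yields

$$
\|u^{(2)}-u^\star\|_\Sigma\lesssim\sigma\sqrt{T(d+\ell)}+T\sqrt d\,\sigma\min\{1,\kappa\sigma\}.
$$

**Step 3: feedback.** Put $A=\|u-u^{(1)}\|_\Sigma+\|u^{(2)}-u^\star\|_\Sigma$ and $x_t=\|u_t^{(1)}-u_t^{(2)}\|$. By (4) and (5), $\|\Delta_n\|\le\eta(2A+\sum_{t\le n}x_t)$. Consequently

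$$
\|g_t-g_t^\star-\xi_t\|\le\zeta+L\|\Delta_{t-1}\|\le y_t:=\zeta+2\eta LA+\eta L\sum_{r<t}x_r.
$$

The first $n$ outputs of $U$ depend only on its first $n$ inputs. Lemma A.1(ii) therefore gives $\sum_{t\le n}x_t^2\le16\sum_{t\le n}y_t^2$ for every $n\le T$.

Let $w=(1+8\eta L)^{-1}$ and $\|x\|_w^2=\sum_tw^{2t}x_t^2$. As the weights decrease, summation by parts gives $\|x\|_w\le4\|y\|_w$. By Young's convolution inequality,

$$
\|x\|_w\le4\sqrt T(\zeta+2\eta LA)+\frac{4\eta Lw}{1-w}\|x\|_w.
$$

The last coefficient equals $1/2$. Thus

$$
\sum_tx_t\le w^{-T}\sqrt T\,\|x\|_w\le8e^{8\Lambda}(T\zeta+2\Lambda A).
$$

It follows that $\max_n\|\Delta_n\|\le16\eta e^{9\Lambda}(T\zeta+A)$, and Steps 1 and 2 bound $A$. ∎

### A.5 Proof of Theorem 4.3

Here $\epsilon=\nu=1$. All instances have uniform client weights, $Q=\mathbb R^d$ and linear objectives, which are $L$-smooth for every $L$. Objectives, initial states and noise are zero unless specified. Noise entries are independent across clients, rounds, steps and coordinates. Put

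$$
\omega=1-\beta_1^T,\qquad \kappa_t^2=1-\beta_2^t,\qquad x=\min\{\sigma,1/\kappa\},\qquad D=\sum_{t\le T}(u_t-u_t^\star).
$$

Concavity gives $1-\beta_1^t\ge\omega t/T$ and $\kappa_t^2\ge\kappa^2t/T$. Write $R$ for $\mathcal R_1^\star/\eta$ or $\mathcal R_2^\star/\eta$, according to the class considered. Cases 2–4 are needed only when $\sigma>0$.

**Case 1: heterogeneity (both classes).** Let $F_1=-F_2=\gamma\langle\mathbf 1,\theta\rangle$, where $\gamma\sqrt d$ equals $G$ or $\zeta$. The reference does not move. Each coordinate of the first client's update is at least $\gamma(\omega t/T)/\sqrt{1+\kappa^2\gamma^2}$. Hence

$$
R\gtrsim\omega T\sqrt d\min\{\gamma,1/\kappa\}. \tag{10}
$$

**Case 2: fluctuations (both classes).** We prove

$$
R\gtrsim\omega\min\{x\sqrt{T(d+\ell)},\ T\sqrt d/\kappa\}\ \ge\ \omega x\sqrt T. \tag{11}
$$

Let the noise entries be uniform on $\{\pm x\}$. Then $h_t=1+\kappa_t^2x^2\le2$ is deterministic. So $D=\sum_rw_r\xi_r$ with deterministic weights $w_r\ge(1-\beta_1^{T-r+1})/\sqrt2$. In particular, at least $N=d\lceil T/2\rceil$ entries have weight at least $\omega/3$.

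Since $\mathbb E\|D\|^4\le3(\mathbb E\|D\|^2)^2$, the Paley–Zygmund inequality gives $\|D\|\gtrsim\omega x\sqrt{Td}$ with probability at least $3/16>\delta$.

For the dependence on $\ell$, note that $\ell\ge4$. It suffices to find an event of probability at least $e^{-3\ell/4}\ge2\delta/(MK)$ for one client and round. By independence, one of the $MK$ such events then occurs with probability at least $1-e^{-2\delta}>\delta$.

*Suppose $\ell\le4Td$.* Let $n=\min\{N,\lfloor\ell/4\rfloor\}\ge\ell/8$. Partition all entries into $n$ groups, each containing at least $N/(2n)$ entries of weight at least $\omega/3$. By symmetry and Paley–Zygmund, each weighted group sum is at least half its standard deviation with probability at least $3/32>e^{-3}$. Thus, with probability at least $e^{-3\ell/4}$,

$$
\|D\|\ge\langle D,\mathbf 1\rangle/\sqrt d\gtrsim\omega x\sqrt{nN/d}\gtrsim\omega x\sqrt{T\ell}.
$$

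*Suppose $\ell>4Td$.* Let $y=\min\{1/\kappa,\ x\sqrt{\ell/(4Td)}\}\ge x$ and $p=e^{-y^2/x^2}$. Use instead entries equal to $\pm y$ with probability $p/2$ each, and to $0$ otherwise. Their even moments satisfy $py^{2n}\le n!\,x^{2n}\le(2n-1)!!\,x^{2n}$, so they are $x$-sub-Gaussian. All $Td$ entries equal $y$ with probability $(p/2)^{Td}\ge e^{-2Tdy^2/x^2}\ge e^{-\ell/2}$. On that event $\|D\|\gtrsim\omega T\sqrt d\,y$, as in Case 1. This proves (11).

**From means to quantiles.** Suppose the noise entries take two values, and switching one entry changes the corresponding coordinate of $D$ by at most $3x$. By the Efron–Stein inequality, $Y=\langle D,\mathbf 1\rangle/\sqrt d$ has variance at most $9x^2T/4$. Chebyshev's inequality gives $R\ge|\mathbb EY|-3x\sqrt T$. Together with (11), this yields

$$
R\gtrsim\omega\,|\mathbb EY|. \tag{12}
$$

**Case 3: cubic bias (first class).** Let the entries equal $x$ with probability $1/3$ and $-x/2$ with probability $2/3$. They are $\sigma$-sub-Gaussian by Hoeffding's lemma, and $1\le h_t\le2$.

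Work in one coordinate. Switching $\xi_r$ from $-x/2$ to $x$ raises $h_t$ by $\frac34x^2b\beta_2^{t-r}$ for $t\ge r$. Conditioning on the other entries gives

$$
\mathbb E\frac{\xi_r}{s_t}\le-\frac x3\cdot\frac1{2\cdot2^{3/2}}\cdot\frac34x^2b\beta_2^{t-r}\le-\frac{x^3b\beta_2^{t-r}}{23}.
$$

Hence $\mathbb Eu_t\le-abx^3/23$. The same switch changes the coordinate of $D$ by at most $\frac32x+\frac38\kappa^2x^3\le3x$. By (12),

$$
R\gtrsim\omega\,ab\,T\sqrt d\,x^3. \tag{13}
$$

**Case 4: quadratic bias (second class, under (3)).** Now $x=\sigma$. Let every $F_i$ equal $\gamma\langle\mathbf 1,\theta\rangle$ with $\gamma=1/(4\kappa)$, and let the entries be uniform on $\{\pm\sigma\}$. In one coordinate, $h_t=\bar h_t+Z_t$, where

$$
\bar h_t=h_t^\star+\kappa_t^2\sigma^2\le\frac{33}{16},\qquad Z_t=2\gamma b\sum_{r\le t}\beta_2^{t-r}\xi_r,\qquad \mathbb EZ_t^2\le\frac{\kappa_t^2\sigma^2}4.
$$

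Taylor's theorem on $[1,\infty)$ and the bound $\bar h_t^{3/2}<3$ give

$$
\mathbb E\frac1{s_t}\le\bar h_t^{-1/2}+\frac38\mathbb EZ_t^2\le\frac1{s_t^\star}-\Big(\frac16-\frac3{32}\Big)\kappa_t^2\sigma^2.
$$

Also $\mathbb E[\xi_r/s_t]\le0$ for $r\le t$, because $h_t$ is larger when $\xi_r=\sigma$. Therefore

$$
u_t^\star-\mathbb Eu_t\ge\tfrac7{96}m_t^\star\kappa_t^2\sigma^2\gtrsim\omega\kappa\sigma^2(t/T)^2.
$$

Switching one entry changes the coordinate of $D$ by at most $2\sigma+2(\gamma+\sigma)\gamma\sigma\kappa^2\le3\sigma$. By (12), $R\gtrsim\omega^2\kappa T\sqrt d\,\sigma^2$.

**Case 5: first-moment mismatch (both classes).** Give a client an initial first moment of norm $B_m$. Then $\|D\|=\tau B_m$, so $R\ge\tau B_m$.

**Case 6: small second-moment mismatch (second class, under (3)).** Let every $F_i$ equal $\langle\mathbf 1,\theta\rangle/\kappa$. Give a client $v_0=y\mathbf 1$ with $y=B_v/\sqrt d\le1$. Then $h_t\le3$, so in each coordinate

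$$
u_t^\star-u_t\ge\frac{(1-\beta_1^t)\beta_2^t\,y}{11\kappa}.
$$

Let $n=\min\{T,\lfloor1/b\rfloor\}$. Then $n\ge1/(2a)$ and $n\ge\kappa^2/(2b)$. For $t\le n$ we have $\beta_2^{t-1}\ge1/e$ and $1-\beta_1^t\ge(1-e^{-1/2})t/n$. Summing gives $R\gtrsim\beta_2\kappa B_v/b$.

**Case 7: large second-moment mismatch (first class).** Let $z=\min\{G,d^{1/4}\sqrt{B_v}\}/\sqrt d$. If $z\le1$, then (10) already gives $R\gtrsim\omega z\sqrt d$.

If $z>1$, give the reference the state $(az\mathbf 1,bz^2\mathbf 1)$, which is produced from zero by one gradient of norm at most $G$. Give the clients the state $(az\mathbf 1,0)$. The second-moment mismatch is $bz^2\sqrt d\le B_v$, and the first step shows that

$$
R\ge\beta_1a\big(1-(1+\beta_2b)^{-1/2}\big)z\sqrt d.
$$

Since $\tau\le\beta_1/a$, in either case $R\ge c(\beta_1,\beta_2)\,\tau\min\{G,\Gamma d^{1/4}\sqrt{B_v}\}$.

**Conclusion.** For part 1, recall that $\omega\ge a$ and $\kappa\le1$, and allow constants to depend on $(\beta_1,\beta_2)$. If $\sigma\ge1$, then $x\ge1$ and (13) gives a multiple of $T\sqrt d$. If $\sigma<1$, then $x=\sigma$. In that case (10), (11) and (13) give multiples of $TG$, $\sigma\sqrt{T(d+\ell)}$ and $T\sqrt d\,\sigma^3$, each truncated at $T\sqrt d$. Either way we obtain a multiple of $\mathcal R_{1,\mathrm{drift}}/\eta$. Cases 5 and 7 give the state term.

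For part 2, condition (3) implies $\omega\ge1-1/e$ and $x=\sigma$. It also ensures that the first entries attain the minima in (10) and (11). Cases 1, 2, 4, 5 and 6 then give the five terms of $\mathcal R_2$ with absolute constants. ∎

### A.6 Proofs of Proposition 4.4 and Corollary 4.5

*Proof of Proposition 4.4.* The reference stays at $0$, and the two clients are mirror images. For the first client, let $y_t$ and $n_t$ be the derivatives at $\zeta=0$ of $\zeta+L\theta_t$ and $-m_t$. Put $\alpha=\eta L\le a$. Since $v_t=O(\zeta^2)$,

$$
n_t=\beta_1n_{t-1}+ay_{t-1},\qquad y_t=y_{t-1}+\alpha n_t,\qquad n_0=0,\quad y_0=1.
$$

Induction gives $0\le n_t\le y_t$. The quantity $z_t=y_t+\alpha\beta_1n_t/a$ therefore satisfies $z_t\le2y_t$ and

$$
z_t=z_{t-1}+\alpha y_{t-1}\ge(1+\alpha/2)z_{t-1}.
$$

Hence $y_T\ge\frac12(1+\alpha/2)^T\ge\frac12e^{\Lambda/3}$. The limit in the proposition equals $(y_T-1)/\Lambda$. ∎

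*Proof of Corollary 4.5.* The map $U$ is now affine. Its linear part in $g$ has norm at most $1$, and changing $m_0$ contributes at most $\tau B_m$ to $\|\cdot\|_\Sigma$. Section A.4 applies with $\rho=0$, no $B_v$ term, and $\Lambda=\eta LT\le1/2$. For the lower bound, use Cases 1, 2 and 5 of Section A.5 with $h_t\equiv1$ and $1/\kappa=\infty$. ∎
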